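# Stable Least-Change Corrections in Any Quadratic Norm: Global and Superlinear Convergence for Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greenstadt proposed to correct an estimate $H$ of the inverse Hessian by the smallest symmetric matrix that satisfies the secant condition and the single inequality $g^THg\ge\omega g^Tg$. He left this method unanalyzed. We consider it on strongly convex $C^2$ functions with $L$-Lipschitz gradient, for $0<\omega\le 1/L$. With the usual line searches it converges R-linearly from every starting point, whatever fixed quadratic norm measures the correction, although $H$ need not stay positive definite. If the search is exact or tries the unit step first, the convergence in $\mathbb R^N$ is R-superlinear, and Q-superlinear when the Hessian is Hölder continuous. The estimates extend to Hilbert space, where they remove the compactness hypothesis of the classical theory: for any norm-separable class of Hessians, one norm gives R-superlinear convergence on the whole class. For smooth, strongly convex, one-dimensional variational problems on $N$ mesh points, an explicit norm costing $O(N)$ extra operations per step gives superlinear convergence after $O(\log N)$ steps. The DFP and BFGS methods, started from a multiple of the identity, can need $N$ steps.

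**1. The Variable-Metric Method.** A variable-metric method for minimizing $f$ keeps a symmetric estimate $H_k$ of the inverse Hessian. With $g_k=\nabla f(x_k)$, one cycle is

$$s_k=-H_kg_k,\qquad \sigma_k=\alpha_ks_k,\qquad x_{k+1}=x_k+\sigma_k,\qquad H_{k+1}=H_k+E_k. \tag{1-1}$$

The step length $\alpha_k>0$ comes from a line search. The symmetric correction $E_k$ must satisfy the secant condition, or *DFP condition*,

$$H_{k+1}y_k=\sigma_k,\qquad y_k=g_{k+1}-g_k. \tag{1-2}$$

Greenstadt [1] proposed taking the smallest such correction, and found it for the squared norm $\operatorname{Tr}(WEWE)$. Goldfarb [2] obtained the BFGS formula from this solution. Two parts of the proposal were left unfinished. One was the general quadratic norm

$$\|E\|_Q^2=\sum_{ijlm}C_{ijlm}E_{ij}E_{lm}, \tag{1-3}$$

which was set aside as too expensive. The other was stability. Smallest corrections can destroy positive definiteness, so Section 3 of [1] adds the constraint

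$$g_{k+1}^TH_{k+1}g_{k+1}\ge\omega\,g_{k+1}^Tg_{k+1}. \tag{1-4}$$

This makes the next direction downhill, but it does not bound the angle between that direction and $-g_{k+1}$. Whether the method converges was left open.

The later theory of smallest corrections in a fixed norm is mainly local [3], [4], [5]. Global theorems for minimization with the standard line searches rest on positive definiteness, through the trace and determinant arguments of Powell [6] and of Byrd and Nocedal [7]. Explicit global rates for BFGS are given in [8], [9]. Other updates have been made globally convergent by trust regions [10], by special searches for systems of equations [11], or by replacing (1-2) with an online learning rule [12], [13]. We know of no convergence theorem for (1-4).

The superlinear bounds in [8], [9] contain a constant proportional to the dimension for the usual starting matrices. Correspondingly, the theorems in Hilbert space assume that the error in the initial matrix is a compact operator [14], [15], and superlinear convergence can fail otherwise [16]. Partitioned and pointwise updates [17], [18] address this difficulty by using a known decomposition of the problem.

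We show that the two unfinished ideas work together. For strongly convex functions, (1-4) gives global convergence in every quadratic norm (Theorem 1). The superlinear rate is controlled by how well the inverse Hessian can be approximated by corrections of moderate norm (Theorem 2). Suitable norms of the general type (1-3) then make compactness unnecessary (Theorem 3), and they can be cheap to use (Theorem 4). The Appendix treats the case in which $L$ is unknown.

**2. Variational Formulation.** Let $X$ be a real Hilbert space, for example $\mathbb R^N$. We write $u^Tv$ for the inner product, $|u|$ for the length, and $uv^T$ for the operator $z\mapsto u(v^Tz)$. All operators are bounded. The operator norm is $\|\cdot\|$, and the Frobenius (Hilbert–Schmidt) norm is $\|\cdot\|_F$.

Throughout, $f$ is twice continuously differentiable and its Hessian satisfies

$$\mu I\preceq G(x)\preceq LI\quad\text{for all }x,\qquad \mu>0,\qquad \kappa=L/\mu. \tag{2-1}$$

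Let $x_*$ be the minimizer, $G_*=G(x_*)$, and $\phi_k=f(x_k)-f(x_*)$. We use the standard inequalities

$$\tfrac{\mu}{2}|x_k-x_*|^2\le\phi_k\le\tfrac L2|x_k-x_*|^2,\qquad 2\mu\phi_k\le|g_k|^2\le2L\phi_k. \tag{2-2}$$

By a *quadratic norm* we mean the norm of a Hilbert space $\mathcal E$ of symmetric operators which contains every $uu^T$ and satisfies, for some constant $\gamma$,

$$\|E\|\le\|E\|_Q,\qquad \|uu^T\|_Q\le\gamma|u|^2. \tag{2-3}$$

In $\mathbb R^N$, every positive definite form (1-3) satisfies (2-3) after multiplication by a constant, which does not change the method. For $\operatorname{Tr}(WEWE)$, we may take $\gamma$ to be the condition number of $W$.

Fix such a norm and a number $0<\omega\le1/L$. Choose any $x_0$ and any symmetric $H_0$ with $g_0^TH_0g_0\ge\omega|g_0|^2$. The *stable method* is (1-1) with

$$E_k=\operatorname{argmin}\{\|E\|_Q:\ E\in\mathcal E,\ \ H_k+E\text{ satisfies (1-2) and (1-4)}\}. \tag{2-4}$$

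The method stops if a gradient vanishes. Our estimates are trivial from that point on, so we assume that $g_k\ne0$ for all $k$.

Let $J_k$ be the inverse of the mean of $G$ over the segment from $x_k$ to $x_{k+1}$. Then

$$J_ky_k=\sigma_k,\qquad L^{-1}I\preceq J_k\preceq\mu^{-1}I. \tag{2-5}$$

**LEMMA 1.** *The correction (2-4) exists and is unique. For every $Z\in H_0+\mathcal E$,*

$$\sum_{j<k}\|E_j\|_Q^2\le2\|Z-H_0\|_Q^2+64\gamma^2\sum_{j<k}\|J_j-Z\|^2. \tag{2-6}$$

*Proof.* Suppose that $H_k\in H_0+\mathcal E$ has been constructed. Let $P$ be the orthogonal projector on the span of $y_k$ and $g_{k+1}$. Put $D=J_k-Z$ and

$$R=D-(I-P)D(I-P)=PD+(I-P)DP.$$

The operator $R$ is symmetric. It is the sum of two operators, each of rank at most two and of norm at most $\|D\|$. Its trace norm is therefore at most $4\|D\|$. Its spectral decomposition and (2-3) give $R\in\mathcal E$ and

$$\|R\|_Q\le4\gamma\|J_k-Z\|. \tag{2-7}$$

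The operator $K=Z+R$ satisfies $KP=J_kP$. By (2-5) and $\omega\le1/L$, it obeys both (1-2) and (1-4). Thus $K-H_k$ is feasible in (2-4). The feasible set is convex, and it is closed by (2-3). Hence it has a unique element $E_k$ of least norm, and

$$\langle E_k,\,K-H_{k+1}\rangle_Q\ge0.$$

Consequently

$$\begin{aligned}\|H_{k+1}-Z\|_Q^2-\|H_k-Z\|_Q^2&=2\langle E_k,H_{k+1}-Z\rangle_Q-\|E_k\|_Q^2\\&\le2\langle E_k,R\rangle_Q-\|E_k\|_Q^2\\&\le2\|R\|_Q^2-\tfrac12\|E_k\|_Q^2.\end{aligned}$$

Summing and using (2-7) proves (2-6). ∎

The telescoping argument is that of the relative loss bounds for projection algorithms in online learning [19]. What matters here is that the last sum in (2-6) involves only the *operator* norm. The differences $J_j-Z$ need not belong to $\mathcal E$.

For the Frobenius norm the solution of (2-4) is explicit. Drop the subscript $k$, and write $g_+=g_{k+1}$ and $r=\sigma-Hy$. Under (1-2) alone, the smallest correction is Greenstadt's second formula,

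$$E^0=\frac{ry^T+yr^T}{|y|^2}-\frac{y^Tr}{|y|^4}\,yy^T. \tag{2-8}$$

Every other solution of (1-2) is $E^0+S$ with $Sy=0$, and such an $S$ is orthogonal to $E^0$. Put

$$w=g_+-\frac{y^Tg_+}{|y|^2}\,y,\qquad v=\omega|g_+|^2-g_+^T(H+E^0)g_+,\qquad v_+=\max(v,0).$$

Then (1-4) reads $w^TSw\ge v$, and therefore

$$E=E^0+\frac{v_+}{|w|^4}\,ww^T,\qquad \|E\|_F^2=\frac{2|r|^2}{|y|^2}-\frac{(y^Tr)^2}{|y|^4}+\frac{v_+^2}{|w|^4}. \tag{2-9}$$

If $w=0$, feasibility implies $v\le0$, and the last terms are omitted.

**3. Stability and Global Convergence.** Put $q_k=g_k^TH_kg_k=-g_k^Ts_k$, so that $q_k\ge\omega|g_k|^2$. As in [7], we require of the line search only that, for a fixed $c>0$,

$$f(x_k)-f(x_{k+1})\ge c\,\min\Big\{q_k,\ \frac{q_k^2}{L|s_k|^2}\Big\}. \tag{3-1}$$

It is standard that this holds for the exact search (with $c=1/2$), for Wolfe searches, and for Armijo backtracking from the unit step.

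It also holds for the "weak" bracketing search of [1], if the bracket has the form $\alpha/2,\ \alpha,\ 2\alpha$. In that case $\alpha/2$ lies between a quarter of the exact step and the exact step. By convexity it gives at least a quarter of the best decrease, and $\alpha$ does no worse. So $c=1/8$.

The first consequence of (1-4) is that a poor direction forces a large correction. Define

$$p_k=s_k^Ty_k/\alpha_k,\qquad \delta_k=\sqrt{L/\omega}\;\|E_k\|.$$

Thus $p_k$ is the mean of $s_k^TGs_k$ over the step. By (2-5),

$$\mu|s_k|^2\le p_k,\qquad |y_k|^2\le L\alpha_k^2p_k. \tag{3-2}$$

**LEMMA 2.** *We have $|p_k-q_k|\le\delta_k\sqrt{p_kq_k}$. Both $p_k/q_k$ and $q_k/p_k$ are at most $(1+\delta_k)^2$.*

*Proof.* By (1-2) and the symmetry of $H_k$,

$$g_k^TE_ky_k=g_k^T\sigma_k-g_k^TH_ky_k=\alpha_k(p_k-q_k).$$

The first assertion follows from $|g_k|^2\le q_k/\omega$ and (3-2). If $z$ is the square root of either ratio, then $z-1/z\le\delta_k$, and so $z\le1+\delta_k$. ∎

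Lemma 1 says that corrections cannot be large on average. Together the two lemmas give convergence.

**THEOREM 1.** *Assume (2-1), (2-3), (3-1) and $0<\omega\le1/L$. Then the stable method satisfies $\phi_k\le e^{-\lambda k}\phi_0$ for all $k$, where*

$$\lambda=\frac{c\,\mu\,\omega}{\kappa\,(1+64\gamma^2d^2L/\omega)},\qquad d=\|H_0\|+\frac1\mu. \tag{3-3}$$

*Proof.* By (3-1), (3-2), Lemma 2 and (2-2),

$$\phi_j-\phi_{j+1}\ge\frac{c\,q_j}{\kappa(1+\delta_j)^2}\ge\frac{c\,\mu\,\omega}{\kappa(1+\delta_j^2)}\,\phi_j.$$

Hence

$$\log\frac{\phi_0}{\phi_k}\ \ge\ \frac{c\mu\omega}{\kappa}\sum_{j<k}\frac1{1+\delta_j^2}\ \ge\ \frac{c\mu\omega}{\kappa}\cdot\frac{k^2}{k+\sum_{j<k}\delta_j^2}.$$

Lemma 1 with $Z=H_0$ gives $\sum_{j<k}\delta_j^2\le64\gamma^2d^2Lk/\omega$. ∎

The dimension enters (3-3) only through $\gamma$, which equals $1$ for the Frobenius norm. For $\omega=1/L$ and $H_0=\omega I$ we get $1/\lambda=O(\gamma^2\kappa^4)$. This dependence on $\kappa$ is worse than the $O(\kappa)$ known for BFGS [8].

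**4. Superlinear Convergence.** The second consequence of (1-4) is that the size of the correction bounds the ratio of successive gradients.

**LEMMA 3.** *If $\alpha_k=1$, or if the search is exact at step $k$, then*

$$|g_{k+1}|\le\omega^{-1}\|E_k\|\,|g_k|. \tag{4-1}$$

*Proof.* By (1-2),

$$H_{k+1}g_{k+1}=\sigma_k+H_{k+1}g_k=(\alpha_k-1)s_k+E_kg_k.$$

In either case $(\alpha_k-1)g_{k+1}^Ts_k=0$. So (1-4) gives $\omega|g_{k+1}|^2\le g_{k+1}^TE_kg_k$. ∎

Fix $0<c_1<1/2$ and $0<c_2<1$. We say that a search *tries the unit step first* if it returns $\alpha_k=1$ whenever

$$f(x_k+s_k)\le f(x_k)-c_1q_k,\qquad |s_k^T\nabla f(x_k+s_k)|\le c_2q_k. \tag{4-2}$$

The usual Armijo and Wolfe searches have this property. Put

$$\eta=\tfrac1{10}\min(1-2c_1,\ c_2),\qquad \tau_k=\sup\{\|G(x)-G_*\|:\ |x-x_*|\le5|g_k|/\mu\}.$$

The segment from $x_k$ to $x_{k+1}$ lies in the set $f\le f(x_k)$, and hence within $|g_k|/\mu$ of $x_*$. It follows that

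$$\|J_k-G_*^{-1}\|\le\tau_k/\mu^2. \tag{4-3}$$

**LEMMA 4.** *If $\delta_k\le\eta$ and $\tau_k\le\eta\mu$, then (4-2) holds.*

*Proof.* Lemma 2 gives $p_k\le4q_k$ and $|p_k-q_k|\le2\eta q_k$. From $\mu|s_k|^2\le4q_k\le4|g_k||s_k|$ we get $|s_k|\le4|g_k|/\mu$. So for $0\le t\le1$, the point $x_k+ts_k$ lies in the ball defining $\tau_k$, and

$$|s_k^TG(x_k+ts_k)s_k-p_k|\le2\tau_k|s_k|^2\le2\eta p_k\le8\eta q_k.$$

The function $t\mapsto f(x_k+ts_k)$ thus has slope $-q_k$ at $0$, and its second derivative is within $10\eta q_k$ of $q_k$ on $[0,1]$. Its slope at $1$ is at most $10\eta q_k$ in modulus, and its decrease is at least $(\frac12-5\eta)q_k$. ∎

**THEOREM 2.** *In addition to the hypotheses of Theorem 1, let each search be exact or try the unit step first. Then for all $k\ge1$ and all $Z\in H_0+\mathcal E$,*

$$\Big(\frac{\phi_k}{\phi_0}\Big)^{1/k}\le C\Big\{\|Z-G_*^{-1}\|^2+\frac{\|Z-H_0\|_Q^2}{k}+\frac1k\sum_{j<k}\tau_j^2\Big\}, \tag{4-4}$$

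*where $C$ depends only on $\mu,L,\omega,\gamma,c_1,c_2$. Moreover:*

*(a) If $G_*^{-1}-H_0$ lies in the operator-norm closure of $\mathcal E$, the convergence is R-superlinear: $|x_k-x_*|^{1/k}\to0$.*

*(b) Suppose that $G_*^{-1}-H_0\in\mathcal E$, and that $\|G(x)-G_*\|\le\Lambda|x-x_*|^\beta$ for all $x$, with $\beta>0$. Then the convergence is Q-superlinear: $|x_{k+1}-x_*|/|x_k-x_*|\to0$. Also*

$$\phi_k\le\Big(\frac\Gamma k\Big)^k\phi_0,\qquad \Gamma=C'\Big\{1+\|G_*^{-1}-H_0\|_Q^2+\log\big(1+\Lambda\phi_0^{\beta/2}\big)\Big\}, \tag{4-5}$$

*where $C'$ depends only on the parameters of $C$ and on $\lambda$ and $\beta$.*

In $\mathbb R^N$ the conditions on $G_*^{-1}-H_0$ hold automatically.

*Proof.* If step $j$ is exact or has $\alpha_j=1$, then Lemma 3 and (2-2) give

$$\phi_{j+1}\le\kappa\,\omega^{-2}\|E_j\|^2\phi_j.$$

Otherwise (4-2) fails. By Lemma 4 we then have $\delta_j^2+\tau_j^2/\mu^2>\eta^2$, while $\phi_{j+1}\le\phi_j$. So in every case

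$$\phi_{j+1}/\phi_j\le C_1\big(\|E_j\|^2+\tau_j^2\big), \tag{4-6}$$

with $C_1$ depending only on $\mu,L,\omega,\eta$. From (2-3), (2-6) and (4-3),

$$\sum_{j<k}\|E_j\|^2\le2\|Z-H_0\|_Q^2+128\gamma^2\Big(k\|Z-G_*^{-1}\|^2+\mu^{-4}\sum_{j<k}\tau_j^2\Big). \tag{4-7}$$

We multiply the inequalities (4-6) and bound the geometric mean by the arithmetic mean, as in [20]. This proves (4-4).

For (a), Theorem 1 and the continuity of $G$ give $\tau_j\to0$. The upper limit of the left side of (4-4) is therefore at most $C\|Z-G_*^{-1}\|^2$, which can be made arbitrarily small.

For (b), Theorem 1 and (2-2) give

$$\tau_j\le\min\{L,\ Ae^{-\beta\lambda j/2}\},\qquad A=\Lambda\big(5\sqrt{2L\phi_0}/\mu\big)^\beta.$$

Splitting the sum at the first $j$ for which the second bound is at most $L$, we find

$$\sum_{j=0}^\infty\tau_j^2\le L^2\Big\{1+\frac{2}{\beta\lambda}\log\Big(1+\frac AL\Big)+\frac1{1-e^{-\beta\lambda}}\Big\}.$$

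Now take $Z=G_*^{-1}$. Then (4-4) yields (4-5). Also (4-6) and (4-7) show that $\sum_j\phi_{j+1}/\phi_j$ converges, so its terms tend to zero. By (2-2) this is Q-superlinear convergence. ∎

**5. The Choice of the Norm.** For the norms $\operatorname{Tr}(WEWE)$, the space $\mathcal E$ consists of the symmetric Hilbert–Schmidt operators. Its closure consists of the symmetric compact operators. In this case the hypothesis of Theorem 2(a) is the classical compactness condition. Other quadratic norms have much larger closures.

**THEOREM 3.** *Let $\mathcal A$ be a set of symmetric operators which is separable in the operator norm. There is a quadratic norm, depending only on $\mathcal A$, with the following property. Let $f$ be any function satisfying (2-1) with $G_*\in\mathcal A$. Let $0<\omega\le1/L$ and $H_0=\omega I$, and let the searches be as in Theorem 2. Then the stable method converges R-superlinearly from every $x_0$.*

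*Proof.* Inversion is continuous in the operator norm. So the inverses of the invertible members of $\mathcal A$ form a separable set, which we may assume to be nonempty. Let $A_1,A_2,\dots$ be dense in it, and let $A_0=I$. For $\theta\in\ell^2$ and a symmetric Hilbert–Schmidt operator $S$, put

$$T(\theta,S)=S+\sum_{j\ge0}2^{-j-1}\theta_j\frac{A_j}{\|A_j\|}.$$

Then $\|T(\theta,S)\|\le|\theta|+\|S\|_F$. Let $\mathcal E$ be the range of $T$, with

$$\|E\|_Q^2=2\min\{|\theta|^2+\|S\|_F^2:\ T(\theta,S)=E\}.$$

This is a quotient of a Hilbert space by a closed subspace, and it satisfies (2-3) with $\gamma=\sqrt2$. It contains every $A_j-\omega I$, so Theorem 2(a) applies. ∎

For example, let $X=H_0^1(\Omega)$ with $\Omega$ bounded. Consider the Hessians of the functionals $\frac12\int\nabla u^Ta\,\nabla u$, where $a$ is a continuous symmetric matrix function on $\overline\Omega$. They form a continuous image of a separable space, and the set stays separable when arbitrary symmetric compact operators are added. Thus one method, which is not told $a$, converges R-superlinearly on every $f$ that satisfies (2-1) and has such a Hessian at its minimizer.

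We now give a norm for which the correction is easy to compute. Let $h=1/N$, and give $\mathbb R^N$ the inner product $h\sum u_iv_i$. This scaling does not affect the operator or Frobenius norm of a matrix. For $m\in\mathbb R^N$ put

$$[m]^2=m_1^2+N\sum_{i<N}(m_{i+1}-m_i)^2,$$

and define

$$\|E\|_Q^2=3\min\{[m]^2+\|S\|_F^2:\ E=\operatorname{diag}(m)+S\}. \tag{5-1}$$

Since $\max|m_i|\le\sqrt2\,[m]$, condition (2-3) holds with $\gamma=\sqrt3$. A slowly varying diagonal matrix has bounded norm (5-1), although its Frobenius norm may be of order $\sqrt N$.

To solve (2-4), first fix $m$. The best $S$ is given by (2-9), with $H+\operatorname{diag}(m)$ in place of $H$. The quantities $r=\sigma-Hy-\operatorname{diag}(m)y$ and $v$ are affine in $m$. It remains to minimize the strictly convex function

$$[m]^2+\frac{2|r(m)|^2}{|y|^2}-\frac{(y^Tr(m))^2}{|y|^4}+\frac{v(m)_+^2}{|w|^4}. \tag{5-2}$$

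Minimize it first without the last term. If $v\le0$ at the result, we are done. Otherwise $v>0$ at the true minimizer, and we minimize again with $v^2$ in place of $v_+^2$.

Each of these two linear systems has a positive definite tridiagonal matrix, modified by a term of rank at most two. So the correction is found in $O(N)$ operations once $Hy$ and $Hg_+$ are known. It is a diagonal matrix plus a matrix of rank at most three.

We apply this norm to the problem of minimizing $\int_0^1F(t,u,u')\,dt$ with $u(0)=0$. Taking the slopes $z_1,\dots,z_N$ as unknowns, we minimize

$$f(z)=h\sum_{i=1}^NF(t_i,u_i,z_i),\qquad t_i=(i-\tfrac12)h,\qquad u_i=h\sum_{j\le i}z_j. \tag{5-3}$$

The principal part of $G_*$ is multiplication by $F_{zz}$ along the solution. In general it depends on the unknown solution, so it cannot be supplied in $H_0$.

**THEOREM 4.** *Let $F(t,u,z)$ be $C^3$ on $[0,1]\times\mathbb R^2$, with its second and third partial derivatives in $(u,z)$ bounded by $B$. Let $F-\frac\mu2z^2$ be convex in $(u,z)$, where $\mu>0$. Apply the stable method to (5-3) with the norm (5-1), with $0<\omega\le1/(4B)$ and $H_0=\omega I$, and with searches as in Theorem 2. Then for all $N$, $x_0$ and $k\ge1$,*

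$$\phi_k\le\Big(\frac{C\log(2N+|x_0|)}{k}\Big)^k\phi_0, \tag{5-4}$$

*where $C$ does not depend on $N$ or $x_0$.*

*Proof.* Below, $C$ denotes constants independent of $N$ and $x_0$. Write $u=Vz$, so that $\|V\|\le\|V\|_F\le1$ and $\max|u_i|\le|z|$. Let $D_{zz},D_{uz},D_{uu}$ be the diagonal matrices of second derivatives of $F$ at the points $(t_i,u_i,z_i)$. Then

$$G=D_{zz}+S,\qquad S=D_{uz}V+V^TD_{uz}+V^TD_{uu}V,\qquad \|S\|_F\le3B.$$

Hence (2-1) holds with $L=4B$. Each component of a vector is at most $\sqrt N$ times its length, so $G$ is Lipschitz continuous with constant $\Lambda=8B\sqrt N$.

Now let $z$ be the minimizer. Since $|\nabla f(0)|\le C$, we have $|z|\le C$ and $|u_i|\le C$. The equation $\nabla f(z)=0$ reads

$$F_z(t_i,u_i,z_i)=-h\sum_{j\ge i}F_u(t_j,u_j,z_j). \tag{5-5}$$

The right side is bounded, because $F_u$ grows at most linearly. Since $F_{zz}\ge\mu$, it follows that $|z_i|\le C$. So all the points $(t_i,u_i,z_i)$ lie in a fixed compact box.

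From $i$ to $i+1$, the right side of (5-5) and the arguments $t_i,u_i$ change by at most $Ch$. Using $F_{zz}\ge\mu$ again, we get $|z_{i+1}-z_i|\le Ch$. The diagonal $m$ of $D_{zz}^{-1}-\omega I$ therefore has $[m]\le C$. The remaining part of $G_*^{-1}-H_0$ is

$$G_*^{-1}-D_{zz}^{-1}=-D_{zz}^{-1}SG_*^{-1},$$

whose Frobenius norm is at most $3B/\mu^2$. Thus $\|G_*^{-1}-H_0\|_Q\le C$. Finally $\phi_0\le C(1+|x_0|)^2$, and (4-5) with $\beta=1$ gives (5-4). ∎

**6. Examples.** The first example compares Theorem 4 with the classical formulas. The others show the role of our hypotheses.

(a) *The classical corrections can need $N$ steps.* In (5-3) take

$$F=\tfrac12\big(\tfrac54+\cos\pi t\big)z^2+z,\qquad x_0=0,$$

so that $g_0=(1,\dots,1)$ and $|g_0|=1$. Let $H_0$ be a multiple of $I$. Let each $H_{k+1}$ be a multiple of $H_k$, plus a matrix whose range lies in the span of $\sigma_k,\ g_k,\ y_k,\ H_ky_k$. This covers the DFP, BFGS and symmetric rank-one formulas, their self-scaled versions, and both formulas tested in [1]. We claim that, with any step lengths,

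$$|g_k|\ge2^{-k-1}\qquad(k<N). \tag{6-1}$$

The proof is the standard Chebyshev argument. By induction, $g_k=\psi(G)g_0$ for a polynomial $\psi$ of degree at most $k$ with $\psi(0)=1$. Expand $\psi(\frac54+\xi)=\sum_{j\le k}b_jT_j(\xi)$ in Chebyshev polynomials. Their discrete orthogonality at the nodes $\cos\pi t_i$ gives

$$|g_k|^2=b_0^2+\tfrac12\sum_{j\ge1}b_j^2.$$

Since $|T_j(-\frac54)|\le2^j$, the Cauchy–Schwarz inequality yields

$$1=\psi(0)^2\le\Big(1+2\sum_{j=1}^k4^j\Big)|g_k|^2\le4^{k+1}|g_k|^2.$$

This proves (6-1). For the same function $\Lambda=0$, so the stable method with the norm (5-1) has $\phi_k\le(C/k)^k\phi_0$, with $C$ independent of $N$.

(b) *The inequality cannot be omitted.* In the plane with its usual inner product, take the quadratic with

$$G=\begin{pmatrix}1/2&1/2\\1/2&1\end{pmatrix},\qquad x_0=0,\qquad g_0=(-1,0),\qquad H_0=I.$$

Its minimizer is $(4,-2)$. Both formulas tested in [1] reduce to (2-8) at the first step, and give $H_1=\operatorname{diag}(2,0)$ for any step length. After the exact step $\alpha_0=2$, we have $g_1=(0,1)$ and $H_1g_1=0$. Without (1-4), the iteration halts there.

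(c) *The fixed norm cannot be replaced by the weight $W^{-1}=H_k$.* This is the other choice suggested in [1]. In example (b) take $\alpha_0=1$. Then $g_1=(-\frac12,\frac12)$, and the singular matrix $H_1=\operatorname{diag}(2,0)$ satisfies (1-4). With the Frobenius norm the method goes on to converge, by Theorem 1. With $W^{-1}=H_1$ the weight no longer exists. If the formulas of [1] are applied regardless, every later iterate stays on the first coordinate axis.

(d) *The bound on a fixed $\omega$ is sharp.* Let $f=\frac L2|x|^2$ and $H_0=\omega I$ with $\omega>1/L$. After any inexact step, $g_1$ is a nonzero multiple of $y_0$. Then (1-2) forces $H_1g_1=g_1/L$, contrary to (1-4).

(e) *Convexity cannot simply be dropped.* If $g_{k+1}^T\sigma_k=0$, then (1-2) gives $s_{k+1}^Ty_k=0$. In two variables this fixes the next search line. The nonconvex planar cycles of Powell [21] and Dai [22], whose steps end at local minimizers along the line, therefore cannot be avoided by a different symmetric correction.

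**7. Conclusions.** For strongly convex functions, the smallest-correction principle and one linear inequality suffice for global and superlinear convergence. Positive definiteness is not needed. The size of the correction bounds both the quality of the direction (Lemma 2) and the reduction of the gradient (Lemma 3), and taking the smallest correction keeps this size under control (Lemma 1).

The general quadratic norm is useful because it lets the method learn a noncompact part of the Hessian at a rate that does not grow with the dimension. We have not shown that the dependence on $\kappa$ in Theorem 1 is sharp, and we report no numerical tests.

## APPENDIX

**The Stable Method When $L$ Is Unknown**

Choose any $\omega(0)>0$ with $g_0^TH_0g_0\ge\omega(0)|g_0|^2$, and put $\omega(n)=\omega(0)(1+n)^{-1/4}$. Keep a counter $n$, initially zero. At each step compute the smallest correction under (1-2) alone, and accept it if it satisfies (1-4) with $\omega=\omega(n)$. Otherwise raise $n$ to the first larger value for which (2-4) is feasible, and use (2-4). Such a value exists by Lemma 1.

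**THEOREM 5.** *Let $f$, the norm, $H_0$ and the searches be as in Theorem 2(b). With the rule above, the counter is raised only finitely often, and $x_k\to x_*$ Q-superlinearly.*

*Proof.* The restriction $\omega\le1/L$ was used only to make the operator $K$ of Lemma 1 satisfy (1-4). So (2-6) holds for any run of steps in which each correction either uses a level at most $1/L$, or is smallest under (1-2) alone. The later arguments need only (2-6) and the inequalities $q_j\ge\omega|g_j|^2$. Hence, if the counter stops, Theorems 1 and 2(b) apply from that step on.

Suppose that it never stops. Let $\omega_k$ be the level in force when $H_k$ is accepted. After discarding finitely many steps we have $\omega_0\le1/(4L)$. Every raise is then by one, so $\omega_k\ge a(1+k)^{-1/4}$ for some $a>0$.

The proof of Theorem 1, applied to the first $k$ steps with $\omega=\omega_k$, gives $\phi_k\le\phi_0\exp(-a'\sqrt k)$ with $a'>0$. Therefore $\sum\tau_k^2<\infty$, and (4-7) with $Z=G_*^{-1}$ gives

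$$\sum_k\|E_k\|^2<\infty. \tag{A1}$$

Let $H_k$ be produced by a raise to the value $n$. Its correction either is the one that failed the old test, or satisfies the new inequality with equality. In both cases

$$q_k\le|g_k|^2/(4L). \tag{A2}$$

Let $k$ be so large that $\tau_k\le\eta\mu$, and suppose that $\|E_k\|\le\eta\,\omega_{k+1}$. Use Lemmas 2–4 with $\omega=\omega_{k+1}$. Then $\delta_k\le\eta$, so by Lemma 4 the step is either exact, with $\alpha_k=q_k/p_k$, or has $\alpha_k=1$. Lemma 3 gives $|y_k|\ge(1-\eta)|g_k|$. But (3-2), Lemma 2 and (A2) give

$$|y_k|^2\le L\alpha_k^2p_k\le L(1+\eta)^2q_k\le\tfrac14(1+\eta)^2|g_k|^2.$$

These two bounds are incompatible, since $\eta\le1/10$.

Thus $\|E_k\|>\eta\,\omega_{k+1}\ge\eta\,\omega(n+1)$ after every sufficiently late raise. Since $\sum_n\omega(n)^2=\infty$, this contradicts (A1). ∎

---

1. J. GREENSTADT, "Variations on variable-metric methods," *Math. Comp.*, v. 24, 1970, pp. 1–22.
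2. D. GOLDFARB, "A family of variable-metric methods derived by variational means," *Math. Comp.*, v. 24, 1970, pp. 23–26.
3. C. G. BROYDEN, J. E. DENNIS & J. J. MORÉ, "On the local and superlinear convergence of quasi-Newton methods," *J. Inst. Math. Appl.*, v. 12, 1973, pp. 223–245.
4. J. E. DENNIS & H. F. WALKER, "Convergence theorems for least-change secant update methods," *SIAM J. Numer. Anal.*, v. 18, 1981, pp. 949–987.
5. S. M. GRZEGÓRSKI, "Orthogonal projections on convex sets for Newton-like methods," *SIAM J. Numer. Anal.*, v. 22, 1985, pp. 1208–1219.
6. M. J. D. POWELL, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches," *SIAM–AMS Proc.*, v. 9, 1976, pp. 53–72.
7. R. H. BYRD & J. NOCEDAL, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM J. Numer. Anal.*, v. 26, 1989, pp. 727–739.
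8. Q. JIN, R. JIANG & A. MOKHTARI, "Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search," arXiv:2404.16731, 2024.
9. A. RODOMANOV, "Global complexity analysis of BFGS," arXiv:2404.15051, 2024.
10. M. J. D. POWELL, "Convergence properties of a class of minimization algorithms," in *Nonlinear Programming 2*, Academic Press, 1975, pp. 1–27.
11. A. GRIEWANK, "The 'global' convergence of Broyden-like methods with a suitable line search," *J. Austral. Math. Soc. Ser. B*, v. 28, 1986, pp. 75–92.
12. R. JIANG, Q. JIN & A. MOKHTARI, "Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence," *Proc. Conference on Learning Theory*, 2023.
13. W. GAO, Y.-C. CHU, Y. YE & M. UDELL, "Gradient methods with online scaling," arXiv:2411.01803, 2024.
14. A. GRIEWANK, "The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces," *SIAM J. Numer. Anal.*, v. 24, 1987, pp. 684–705.
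15. C. T. KELLEY & E. W. SACHS, "A new proof of superlinear convergence for Broyden's method in Hilbert space," *SIAM J. Optim.*, v. 1, 1991, pp. 146–150.
16. J. STOER, "Two examples on the convergence of certain rank-2 minimization methods for quadratic functionals in Hilbert space," *Linear Algebra Appl.*, v. 28, 1979, pp. 217–222.
17. A. GRIEWANK & PH. L. TOINT, "Local convergence analysis for partitioned quasi-Newton updates," *Numer. Math.*, v. 39, 1982, pp. 429–448.
18. C. T. KELLEY & E. W. SACHS, "A pointwise quasi-Newton method for unconstrained optimal control problems," *Numer. Math.*, v. 55, 1989, pp. 159–176.
19. K. CRAMMER, O. DEKEL, J. KESHET, S. SHALEV-SHWARTZ & Y. SINGER, "Online passive-aggressive algorithms," *J. Mach. Learn. Res.*, v. 7, 2006, pp. 551–585.
20. A. RODOMANOV & YU. NESTEROV, "Rates of superlinear convergence for classical quasi-Newton methods," *Math. Program.*, v. 194, 2022, pp. 159–190.
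21. M. J. D. POWELL, "Nonconvex minimization calculations and the conjugate gradient method," *Lecture Notes in Math.*, v. 1066, Springer, 1984, pp. 122–141.
22. Y.-H. DAI, "Convergence properties of the BFGS algorithm," *SIAM J. Optim.*, v. 13, 2002, pp. 693–701.
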